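# The Chain Rule Forces Saturation in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated regularization was introduced in density ratio estimation to obtain error rates that keep improving with the regularity of the problem. We show that such rates are impossible for estimators that obey the chain rule of density ratios or, more generally, divide two separately computed functions of the samples. For periodic spline kernels of order $1<\alpha\le2$ and source conditions of order $r\le\frac12$, we determine the minimax rate of these estimators exactly: it is the usual rate with $\alpha$ replaced by $\alpha-1$. For the quadratic kernel in dimension $d$, all of them saturate. Under a source condition of any order, their minimax rate lies between $n^{-2/(d+1+2^{-d})}$, up to logarithms, and $n^{-2/(d+2)}$, whereas logistic regression is nearly parametric. On Hölder classes they are optimal exactly up to Lipschitz smoothness. If the densities are bounded above and below, the obstruction disappears, and we construct a chain-rule estimator that is optimal for every smoothness of the ratio.

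## 1. Introduction

Let $\mathbf x\sim P^n$ and $\mathbf x'\sim Q^n$ be independent samples, from which $\beta=\mathrm dP/\mathrm dQ$ is to be estimated. Gruber et al. (2024) propose the iteration

$$f^{\lambda,t+1}=\arg\min_{f\in\mathcal H}B_F(\beta,g(f))+\frac\lambda2\|f-f^{\lambda,t}\|^2, \tag{1}$$

where $B_F$ is a Bregman divergence and $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). Under a source condition of order $r$ and a capacity condition of order $\alpha$, they state for its empirical version the rate

$$n^{-\frac{2s\alpha}{2s\alpha+1}},\qquad s=r+\tfrac12, \tag{2}$$

provided $t\ge s$. The exponent tends to one as $r$ grows, so the rate does not saturate. They also combine Eq. (1) experimentally with telescoping (Rhodes et al., 2020), which rests on the chain rule $\frac{\mathrm dP}{\mathrm dQ}=\frac{\mathrm dP}{\mathrm dR}\frac{\mathrm dR}{\mathrm dQ}$.

Their estimator does not itself obey this rule, and it is natural to ask for a version that does. Telescoped estimates would then be independent of the path. In their benchmark with four text domains, four fits would give all twelve ratios. We ask how much of Eq. (2) can survive this improvement, and we answer for all *two-step estimators*

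$$\widehat\beta(x)=\frac{A(\mathbf x,U)(x)}{A'(\mathbf x',U)(x)}. \tag{3}$$

Here $A,A'$ are arbitrary positive measurable maps, and $U$ is a random seed independent of the data.

**Example 1.** The following estimators have the form of Eq. (3).

- Any positive estimator with $\widehat\beta(\mathbf x,\mathbf x')=\widehat\beta(\mathbf x,\mathbf u)\,\widehat\beta(\mathbf u,\mathbf x')$ for all samples. To see this, fix $\mathbf u$.
- Telescoping through a sample $U$ from a fixed reference distribution. The factors are fitted to $(\mathbf x,U)$ and $(U,\mathbf x')$ by any method with positive output, such as Eq. (1) with logistic loss and any $t$.
- The quotient of any two positive density estimates that are fitted and tuned separately.

We prove the following.

- On the spline kernels of the benchmark of Gruber et al., no two-step estimator attains Eq. (2), for any $r$. For $r\le\frac12$ and $\alpha\le2$ we find the exact two-step rate (Theorem 1).
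- On the quadratic kernel, two-step estimators saturate near the rate of a ratio of histograms, however large $r$ is (Theorem 2).
- On Hölder classes, two-step estimators are minimax optimal if and only if the smoothness is at most one. Two-sided density bounds remove this restriction (Theorem 3).

## 2. Related Work

Direct density ratio estimation is usually motivated by the principle that one should avoid estimating the two densities (Sugiyama et al., 2012). Kanamori et al. (2010) compare particular direct and two-step methods in parametric models. Kpotufe (2017) shows that, under Lipschitz-type conditions, optimal rates depend only on the smoothness of the ratio.

The closest work is that of Holzmann and Meister (2026). They attain optimal rates for every Hölder smoothness with a direct local polynomial estimator, and note that existing quotient estimators exploit at most Lipschitz smoothness. They also show that the individual densities cannot be estimated uniformly over their class. This does not by itself rule out quotients, because the two errors can cancel, as they do in Theorem 3(b). We know of no published rate lower bound that separates all two-step estimators from direct ones.

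Saturation lower bounds in kernel learning concern specified algorithms, such as ridge regression (Li et al., 2023) and spectral filters of finite qualification (Li et al., 2024). Ours allow arbitrary computation on each sample. For $t=1$ and $r\le\frac12$, Eq. (2) is due to Marteau-Ferey et al. (2019) and Zellinger et al. (2023). Our separations use only this case.

Three ideas in the proofs have earlier sources. Lemma 2 is a bias–variance argument on Assouad's hypercube, in the spirit of Derumigny and Schmidt-Hieber (2023). Concentrating a measure by successive tilts resembles the localization schemes of Chen and Eldan (2022). The criterion in Eq. (5) was used for density estimation by Jeon and Lin (2006).

## 3. Notation

**Error measure.** Put $\tau(u)=\min\{1,|u|\}$. For a class $\mathcal P$ of pairs $(P,Q)$, define

$$\mathcal E(\widehat\beta)=\int\tau(\log\widehat\beta-\log\beta)^2\,\mathrm dQ,\qquad \mathfrak R_n(\mathcal P)=\inf_{\widehat\beta\text{ two-step}}\ \sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\widehat\beta).$$

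In all our classes, $\log\beta$ is uniformly bounded. If $F(h)=\int\varphi(h)\,\mathrm dQ$ with $\varphi''$ continuous and positive on $(0,\infty)$, then $B_F(\beta,\widehat\beta)\ge c\,\mathcal E(\widehat\beta)$. Indeed, the pointwise divergence is comparable to $\log^2(\widehat\beta/\beta)$ while the latter is at most one, and it grows as $\widehat\beta$ moves away from $\beta$. Our lower bounds therefore hold for all four divergences of Gruber et al. (KuLSIF, LR, Exp and SQ).

Our upper bounds hold for $\|\log\widehat\beta-\log\beta\|^2_{L^2(Q)}$. Up to constants, this dominates both $\mathcal E$ and the LR divergence.

**Learning in RKHS.** We use the logistic model $\beta=e^f$ and write $k_x=k(x,\cdot)$. The Hessian of the logistic risk at $\log\beta$ is

$$\mathbf H=\int k_x\otimes k_x\,\frac{\beta(x)}{2(1+\beta(x))}\,\mathrm dQ(x).$$

**Conventions.** For a probability measure $R$, write $R^g=e^gR/\int e^g\mathrm dR$ for its tilt by $g$, and $R|_S$ for its conditional distribution on $S$. Throughout, $s=r+\frac12$ and $n$ is sufficiently large. Constants $c,C>0$ depend only on the fixed parameters of a statement.

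## 4. Two-Step Estimation

Two estimators give our upper bounds. Both have $A=A'$, so both obey the chain rule.

**Ratio of histograms.** Fix a partition into $N$ cells. Let $A(\mathbf x)(x)$ be one plus the number of sample points in the cell of $x$. If $|\log\beta|\le M$ and $\log\beta$ oscillates by at most $\delta$ on each cell, then

$$\mathbb E\|\log\widehat\beta-\log\beta\|_{L^2(Q)}^2\le2\delta^2+2(1+e^M)\frac Nn. \tag{4}$$

To check this, take a cell with masses $p,q>0$ and counts $X,X'$, and put $Z=\frac{q(1+X)}{p(1+X')}$. The binomial bound $\mathbb E(1+X')^{-1}\le1/(nq)$ gives $\mathbb EZ\le1+1/(np)$. Likewise $\mathbb EZ^{-1}\le1+1/(nq)$. Now use $\log^2Z\le Z+Z^{-1}-2$ and $|\log(p/q)-\log\beta|\le\delta$, and sum over cells with weights $q$.

**Ratio of Itakura–Saito fits.** Tile $[0,1]^d$ by cubes of side $h$, and let $V_h$ be the piecewise polynomials of a fixed degree. Put $A(\mathbf x)=e^{\widehat a}$, where

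$$\widehat a\in\arg\min_{a\in V_h,\ \|a\|_\infty\le M}\ \frac1n\sum_{i=1}^ne^{-a(x_i)}+\int a(x)\,\mathrm dx. \tag{5}$$

Multiplying the sampling density by $e^g$ with $g\in V_h$ shifts the unconstrained population minimizer by exactly $g$. Roughness shared by the two densities therefore cancels in the quotient.

## 5. Learning Theoretic Analysis

We use the regularity conditions of Gruber et al., with a fixed radius and with $r=0$ allowed.

**Assumption 1 (source condition).** There is $v\in\mathcal H$ with $\|v\|\le1$ and $\log\beta=\mathbf H^rv$, $Q$-almost everywhere.

Let $\mathcal P_r(k)$ be the class of all pairs that satisfy it.

**Assumption 2 (capacity condition).** $\mathrm{df}_\lambda=\operatorname{tr}\big(\mathbf H(\mathbf H+\lambda)^{-1}\big)\le C\lambda^{-1/\alpha}$ for all $\lambda>0$.

Our first kernel is the periodic spline kernel

$$k(x,y)=1+\sum_{l\in\mathbb Z\setminus\{0\}}|l|^{-\alpha}e^{2\pi il(x-y)},\qquad x,y\in\mathbb R/\mathbb Z,\quad\alpha>1. \tag{6}$$

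For any orthonormal basis $(e_l)$ of $\mathcal H$, we have $\mathrm{df}_\lambda\le\sum_l\min\{1,\|e_l\|_\infty^2/\lambda\}$. Hence the kernel in Eq. (6) satisfies Assumption 2 uniformly over all pairs. A bounded kernel of finite rank satisfies it for every $\alpha\ge1$.

**Theorem 1.** *Let $k$ be the kernel in Eq. (6).*

*(a) If $0\le r\le\frac12$, then*

$$\mathfrak R_n(\mathcal P_r(k))\ge c\,n^{-\frac{2s(\alpha-1)}{2s(\alpha-1)+1}}.$$

*(b) If in addition $\alpha\le2$, a ratio of histograms attains this rate.*

*(c) For every $r\ge0$ and $\zeta>s\alpha-\frac12$, we have $\mathfrak R_n(\mathcal P_r(k))\ge c\,n^{-2\zeta/(2\zeta+1)}$. In particular, no two-step estimator attains Eq. (2).*

For $r\le\frac12$, regularized logistic regression attains Eq. (2) uniformly on the same class (Appendix E). The bounds of Theorem 1 still improve with $r$. The exponents in the next theorem do not.

**Theorem 2.** *Let $k(x,y)=(1+\langle x,y\rangle)^2$ on $[-1,1]^d$, with $d\ge1$. For every $r\ge0$,*

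$$c\,(\log n)^{-C}\,n^{-\frac2{d+1+2^{-d}}}\ \le\ \mathfrak R_n(\mathcal P_r(k))\ \le\ C\,n^{-\frac2{d+2}}.$$

**Remark 1.** Logistic regression has risk $O(\log n/n)$ on this class (Appendix E). For $d=50$, the dimension of the synthetic benchmark of Gruber et al., the best two-step exponent lies between $2/52$ and $2/51$ for every $r$.

Next we locate the smoothness at which the loss begins. Let $\mathcal C_\gamma$ be the class of pairs on $[0,1]^d$ with $\|\log\beta\|_{C^\gamma}\le1$. For integer $\gamma$, the Hölder norm asks for Lipschitz derivatives of order $\gamma-1$. Direct estimators attain the classical minimax rate $n^{-2\gamma/(2\gamma+d)}$ on $\mathcal C_\gamma$ (Appendix E).

**Theorem 3.** *Let $d\ge1$ and $\gamma>0$.*

*(a) $\mathfrak R_n(\mathcal C_\gamma)=O(n^{-2\gamma/(2\gamma+d)})$ if and only if $\gamma\le1$. For $\gamma>1$, it exceeds this rate by a positive power of $n$.*

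*(b) Fix $b>1$ and restrict $\mathcal C_\gamma$ to pairs in which $Q$ has a Lebesgue density with values in $[1/b,b]$. For every $\gamma$, the ratio of Itakura–Saito fits, with suitable degree, $h$ and $M$, has risk $O(n^{-2\gamma/(2\gamma+d)})$ on this class.*

**Remark 2.** The lower bounds come from telescoping the estimator itself. A distribution can be concentrated near a point $x$ by a chain of pairs that each have a regular ratio. If the errors along the chain have a small sum, then $A(\mathbf x)(x)$ must track the mass of a very small cell around $x$. This forces a large variance, already when $P=Q$.

**Remark 3.** As usual for minimax bounds, the unfavourable pairs depend on $n$. Eq. (3) does not cover tuning on both samples jointly, or intermediate distributions that mix the two samples, as in Rhodes et al. (2020). Some interaction of this kind is thus necessary for Eq. (2).

## 6. Conclusion and Future Work

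Under source and capacity conditions alone, non-saturating rates and the chain rule are incompatible. We determined the exact cost for spline kernels with $\alpha\le2$ and $r\le\frac12$, and the exact Hölder smoothness at which a cost appears.

We did not close the gap in Theorem 2. Its lower bound is not always tight, since for $d=1$ the construction in Appendix D improves it by a small power. The exact spline rate for $r>\frac12$ or $\alpha>2$ also remains open.

## Appendix A. Chains of Distributions

Fix a class $\mathcal P$ that contains all diagonal pairs $(Q,Q)$, and a two-step estimator with risk at most $\varepsilon^2$ on $\mathcal P$. Write $a=\log A$ and $a'=\log A'$, suppressing the common seed.

Let $P,Q$ have densities $p,q$ with respect to a common measure, both positive at $x$. With independent $\mathbf x\sim P^n$ and $\mathbf x'\sim Q^n$, define

$$\Delta_x(P,Q)^2=\mathbb E\,\tau\Big(a(\mathbf x)(x)-a(\mathbf x')(x)-\log\frac{p(x)}{q(x)}\Big)^2.$$

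For a probability measure $\nu$, put $\Delta_\nu^2=\int\Delta_x^2\,\mathrm d\nu(x)$. Both quantities are symmetric and at most one. Both satisfy the triangle inequality: draw an independent sample from the middle distribution, and use the subadditivity of $\tau$ and Minkowski's inequality.

**Lemma 1.**

*(i) If $(R_{j+1},R_j)\in\mathcal P$ and $\nu\le\kappa R_j$ for $0\le j<L$, where $L\ge1$, then $\Delta_\nu(R_0,R_L)\le2\sqrt\kappa L\varepsilon$.*

*(ii) Suppose $\nu\le\kappa R$, $\nu(S)=1$, $R|_S=R'|_S$ and $R(S),R'(S)\ge1-\delta$. Then $\Delta_\nu(R,R')\le2\sqrt\kappa\,\varepsilon+3\sqrt{n\delta}$.*

*Proof.* For $(P,Q)\in\mathcal P$, take a third independent sample $\mathbf x''\sim Q^n$ and write

$$a(\mathbf x)-a(\mathbf x')-\log\beta=[a(\mathbf x)-a'(\mathbf x'')-\log\beta]-[a(\mathbf x')-a'(\mathbf x'')].$$

The brackets are the errors at $(P,Q)$ and $(Q,Q)$. Hence $\Delta_Q(P,Q)\le2\varepsilon$, and (i) follows by summing.

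In (ii) we may assume $\delta\le\frac12$. Samples from $R^n$ and $R'^n$ can be coupled to agree with probability at least $1-n\delta$. On $S$, the log-ratio of $R$ and $R'$ is at most $2\delta$ in absolute value. Thus $\Delta_x(R,R')\le\Delta_x(R,R)+\sqrt{n\delta}+2\delta$ on $S$. Apply (i) to the first term. ∎

Let $\mathcal S_0=\{S_0\},\mathcal S_1,\dots,\mathcal S_J$ be successively finer finite partitions of the support of a probability measure $\pi$. Write $S^-$ for the parent of a cell $S$. If each $R_S$ has positive density on $S$, the triangle and Jensen inequalities give

$$\sum_{S\in\mathcal S_J}\int_S\Delta_x(R_{S_0},R_S)\,\mathrm d\pi\le\sum_{j=1}^J\max_{S\in\mathcal S_j}\Delta_{\pi|_S}(R_{S^-},R_S). \tag{7}$$

**Lemma 2.** *Let $6\le N\le n$, and let $S_1,\dots,S_N$ be disjoint sets with $\pi(S_i)=1/N$. Let $\phi_i$ take values in $[0,1]$, vanish outside $S_i$, and satisfy $\pi(\phi_i=1)\ge1/(2N)$. For $\omega\in[0,1]^N$ put $P_\omega=\pi^{\sum_i\omega_i\phi_i}$.*

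*Suppose that $R_{\omega,i}$ has positive density on $S_i$ and does not depend on $\omega_i$, and that*

$$\sum_i\int_{S_i}\Delta_x(P_\omega,R_{\omega,i})\,\mathrm d\pi\le\delta\qquad\text{for all }\omega.$$

*Then $\delta+\varepsilon\sqrt{n/N}\ge c_0$ for an absolute constant $c_0>0$.*

*Proof.* The density $p_\omega=\mathrm dP_\omega/\mathrm d\pi$ lies in $[1/e,e]$, and

$$\partial_{\omega_i}\log p_\omega=\phi_i-\int\phi_i\,\mathrm dP_\omega,\qquad0\le\int\phi_i\,\mathrm dP_\omega\le\frac eN\le\frac12. \tag{8}$$

Let $m=\lceil\sqrt{n/N}\rceil$ and $\Omega=\{0,1/m,\dots,1\}$. Fix $i$, a point $x$ with $\phi_i(x)=1$, and all coordinates of $\omega$ other than the $i$-th. Write $P_u$ for the measure with $\omega_i=u\in\Omega$. For independent samples from $P_u^n$ and $P_{u'}^n$, put

$$\Gamma(u,u')=\mathbb E\,\tau\big(a(\mathbf x)(x)-a(\mathbf x')(x)\big).$$

If $|u-u'|\le1/m$, Eq. (8) gives $\chi^2(P_{u'}\|P_u)\le C/(Nm^2)\le C/n$. A change of measure in the second sample and the Cauchy–Schwarz inequality then give $\Gamma(u,u')\le C\Delta_x(P_u,P_u)$. Since $\Gamma$ satisfies the triangle inequality,

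$$\Gamma(u,u')\le C\sum_{w\in\Omega}\Delta_x(P_w,P_w)\qquad\text{for all }u,u'\in\Omega.$$

By Eq. (8), $\frac12|u-u'|\le\tau(\log p_u(x)-\log p_{u'}(x))$. The right side is at most $\Delta_x(P_u,P_{u'})+\Gamma(u,u')$. Therefore

$$\tfrac12|u-u'|\le\Delta_x(P_u,R_{\omega,i})+\Delta_x(P_{u'},R_{\omega,i})+C\sum_{w\in\Omega}\Delta_x(P_w,P_w).$$

Average over $u,u'$ and the other coordinates, all independent and uniform on $\Omega$. As $\mathbb E|u-u'|\ge\frac13$,

$$\tfrac16\le2\,\mathbb E_\omega\Delta_x(P_\omega,R_{\omega,i})+C(m+1)\,\mathbb E_\omega\Delta_x(P_\omega,P_\omega).$$

Integrate over $\{\phi_i=1\}$ with respect to $\pi$ and sum over $i$. Using $\pi\le eP_\omega$ and Lemma 1(i), we obtain $\frac1{12}\le2\delta+C(m+1)\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** Let $\pi$ be Lebesgue measure on the circle. Let $\mathcal S_j$ consist of the dyadic arcs of length $2^{-j}$, and write $\mathcal S_J=\{S_1,\dots,S_N\}$ with $N=2^J$. For an arc $S$, let $\ell_S$ be its length and $\rho_S(x)$ the distance from $x$ to its midpoint.

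Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi_S=\psi(\rho_S/\ell_S)$ if $\ell_S\le\frac14$, and $\psi_S=0$ otherwise. Define

$$\phi_i=\psi(4N\rho_{S_i}),\qquad g_S=\alpha\log2\sum_{S'\supseteq S}\psi_{S'},$$

where the sum is over dyadic arcs. Let $R_S=P_\omega^{g_S}$ at levels below $J$, and $R_{S_i}=P_\omega^{g_{S_i}-\omega_i\phi_i}$ at level $J$. The last measure does not depend on $\omega_i$.

*Densities along the chain.* For $S'\supseteq S$ with $\ell_{S'}\le\frac14$, the function $\psi_{S'}$ equals one where $\rho_S\le\ell_{S'}/2$ and vanishes where $\rho_S\ge3\ell_{S'}$. Counting levels gives $e^{g_S}\asymp(\ell_S+\rho_S)^{-\alpha}$.

Fix $S$ and drop the subscript from $\ell$ and $\rho$. We have $R_S=(R_{S^-})^g$, where $g=\alpha(\log2)\psi_S$, with $\omega_i\phi_i$ subtracted at the last level. Since $g$ is bounded, every $(R_{S^-})^{ug}$ with $0\le u\le1$ has a density

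$$q\asymp\ell^{\alpha-1}(\ell+\rho)^{-\alpha}. \tag{9}$$

In particular, all these measures dominate $c\,\pi|_S$.

*The source condition.* Split the tilt by $g$ into $L$ equal steps. Each step is a pair with log-ratio $f/L$, where $f=g-z$ for a constant $|z|\le C$.

Let $\mathcal D$ be the Fourier multiplier $\max\{1,|l|\}^\alpha$, so that $\langle f,h\rangle=\int(\mathcal Df)h\,\mathrm dx$ for $h\in\mathcal H$. On the real line, the function with Fourier transform $|\xi|^\alpha\widehat\psi(\xi)$ is $O((1+|y|)^{-1-\alpha})$. This holds because, away from zero, the inverse transform of $|\xi|^\alpha$ is a multiple of $|y|^{-1-\alpha}$. Scaling, periodizing and adding the zero mode give $|\mathcal Dg|\le C\ell(\ell+\rho)^{-1-\alpha}$. Since $\mathcal Df=\mathcal Dg-z$, this bound and Eq. (9) yield

$$\|f\|^2\le C\ell^{1-\alpha},\qquad\int\frac{(\mathcal Df)^2}q\,\mathrm dx\le C\ell^{2-2\alpha}.$$

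The Hessian of the step satisfies $\|\mathbf H^{1/2}h\|^2\ge c\int h^2q\,\mathrm dx$. By Cauchy–Schwarz,

$$|\langle f,h\rangle|\le C\ell^{1-\alpha}\|\mathbf H^{1/2}h\|\qquad\text{for all }h\in\mathcal H.$$

Thus $f=\mathbf H^{1/2}w$ with $\|w\|\le C\ell^{1-\alpha}$. Put $v=\mathbf H^{1/2-r}w$. Then $f=\mathbf H^rv$, and the interpolation inequality gives

$$\|v\|\le\|w\|^{2r}\|f\|^{1-2r}\le C\ell^{-\zeta},\qquad\zeta=s(\alpha-1).$$

So all steps belong to $\mathcal P_r(k)$ when $L=\lceil C\ell^{-\zeta}\rceil$.

*Conclusion.* By Lemma 1(i) and Eq. (7), Lemma 2 applies with $\delta=C\varepsilon\sum_{j\le J}2^{j\zeta}\le C\varepsilon N^\zeta$. Hence

$$\varepsilon\big(N^\zeta+\sqrt{n/N}\big)\ge c. \tag{10}$$

Choose $N\asymp n^{1/(2\zeta+1)}$.

**Part (b).** Put $u=k_x-k_y$. Then $\|u\|_\infty\le C|x-y|^{\alpha-1}$. For $\alpha<2$, this follows by summing $|l|^{-\alpha}\min\{1,|l||x-y|\}$. For $\alpha=2$, the kernel is a periodized quadratic polynomial and is Lipschitz.

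Moreover, $\|u\|^2=u(x)-u(y)\le2\|u\|_\infty$ and $\|\mathbf H^{1/2}u\|\le\|u\|_\infty$. For $f=\mathbf H^rv$ with $\|v\|\le1$, it follows that

$$|f(x)-f(y)|\le\|\mathbf H^ru\|\le\|u\|^{1-2r}\|\mathbf H^{1/2}u\|^{2r}\le C|x-y|^{s(\alpha-1)}.$$

Apply Eq. (4) with the same $N$ arcs as in part (a).

**Part (c).** Repeat the construction with $\pi$ uniform on the midpoints of $S_1,\dots,S_N$. In $g_S$, replace $\alpha\log2$ by $(1+\vartheta)\log2$ with $\vartheta>0$. The densities with respect to $\pi$ now satisfy $q\asymp\ell^\vartheta(\ell+\rho)^{-1-\vartheta}$. The measures still dominate $c\,\pi|_S$, and every midpoint has mass at least $cN^{-1-\vartheta}$.

The Gram matrix of the midpoints is circulant, with eigenvalues

$$N\sum_{l\equiv j\ (\mathrm{mod}\ N)}\max\{1,|l|\}^{-\alpha}\ge N^{1-\alpha}.$$

Hence $\mathbf H\succeq cN^{-\alpha-\vartheta}$ on the span of the corresponding $k_x$. Projecting $f$ onto this span preserves its values at the midpoints and does not increase its norm. So $\lceil CN^{(\alpha+\vartheta)r}\ell^{-(\alpha-1)/2}\rceil$ steps suffice at length $\ell$.

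The sum over levels is at most $CN^{s\alpha-1/2+\vartheta r}$. For small $\vartheta$, Eq. (10) therefore holds with the prescribed $\zeta$. ∎

## Appendix C. Proof of Theorem 2

Log-ratios in $\mathcal P_r(k)$ are uniformly Lipschitz, so Eq. (4) gives the upper bound. We first prove the lower bound without a source condition. We then show that the source condition changes it only by logarithms.

### C.1. Isolating points

Let $\mathcal F$ be a normed space of functions on $[0,1]^d$ that contains the affine functions and satisfies $\|f\|_\infty\le C\|f\|_{\mathcal F}$. Let $\mathcal P=\mathcal P(\mathcal F)$ be the class of pairs whose log-ratio agrees almost everywhere with a member of its unit ball.

Suppose $\|g\|_{\mathcal F}\le L$, $L\ge1$, and $\nu\le\kappa R^{ug}$ for all $0\le u\le1$. Splitting the tilt into $\lceil CL\rceil$ steps, Lemma 1(i) gives

$$\Delta_\nu(R,R^g)\le C\sqrt\kappa L\varepsilon. \tag{11}$$

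**Lemma 3.** *Let $R$ be supported on a finite set $E$, and let $\nu\le\kappa R$ be a probability measure on $S\subset E$. Suppose $\|g\|_{\mathcal F}\le L$ with $L\ge1$, and*

$$-\sigma\le g\le0\ \text{ on }S,\qquad g\le-\sigma-3\log n\ \text{ on }E\setminus S.$$

*Then $\Delta_\nu(R,R|_S)\le C\sqrt\kappa\,(e^{\sigma/2}L\varepsilon+1/n)$.*

*Proof.* Follow the path $R\to R^g\to(R|_S)^g\to R|_S$. All measures along the two tilts dominate $e^{-\sigma}\nu/\kappa$, so Eq. (11) applies to them. Since $R(S)\ge1/\kappa$, we have $R^g(E\setminus S)\le\kappa n^{-3}$. Lemma 1(ii) then bounds the middle step. ∎

Put $T=16\log n$.

**Lemma 4.** *Let $1<\gamma\le2$ and $1\le j\le d$. Let $\pi$ be uniform on a finite set $E$, and let $\pi/e\le R\le e\pi$. Let $y$ map $E$ into a cube $K\subset\mathbb R^j$ that is divided dyadically into smaller tiles of side $\ell$. Assume:*

- *Each tile receives the same number of points, all within distance $\ell/T$ of its centre.*
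- *For each $z\in K$, the function $|y(\cdot)-z|^\gamma$ extends to a member of $\mathcal F$ of norm at most $\Lambda$, where $\Lambda\ge(\operatorname{side}K)^\gamma$.*

*Then, identifying tiles with their preimages,*

$$\sum_{\text{tiles }S}\int_S\Delta_x(R,R|_S)\,\mathrm d\pi\le C\big(T\Lambda\ell^{-\gamma}\varepsilon+1/n\big).$$

*Proof.* For a proper dyadic subcube $S$ with centre $z_S$ and side $\ell_S$, put $g_S=-(|y-z_S|/\ell_S)^\gamma$. Put $g_K=0$. Any convex combination $g$ of $g_S$ and $g_{S^-}$ satisfies

$$g\ge-C\ \text{ on }S,\qquad g\le C-\frac{|y-z_S|}{2\ell_S}\ \text{ on }E.$$

Summing over the cubes of side $\ell_S$ gives $\int e^g\mathrm dR\le C\pi(S)$. Hence $\pi|_S\le CR^g$, and Eq. (11) gives

$$\Delta_{\pi|_S}(R^{g_{S^-}},R^{g_S})\le C\Lambda\ell_S^{-\gamma}\varepsilon.$$

The sum over levels in Eq. (7) is at most $C\Lambda\ell^{-\gamma}\varepsilon$.

For a tile $S$, we have $-1\le Tg_S\le0$ on $S$, and $Tg_S\le-T/4\le-1-3\log n$ on $E\setminus S$. Lemma 3 leads from $R^{g_S}$ to $(R|_S)^{g_S}$ within the claimed bound. A final tilt by $-g_S$, which is bounded on $S$, leads to $R|_S$. ∎

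### C.2. Nested paraboloids

Let $\mathcal F$ be the polynomials of degree at most two, and put

$$D=\sum_{j=1}^dj\,2^{j-d-1}=d-1+2^{-d},\qquad\xi=n^{-1/(D+2)}.$$

Let $\ell_{d+1}=1$, and choose powers of two $\ell_j\asymp\xi^{1-2^{j-d-1}}$ for $1\le j\le d$. Then

$$\ell_{j+1}/\ell_j^2\asymp\xi^{-1},\qquad\ell_{j+1}/\ell_j\asymp\xi^{-2^{j-d-1}}.$$

Let $\theta$ be the largest power of two not exceeding $1/(2\sqrt d\,T)$. Tile $K_j=[0,\theta\ell_{j+1}]^j$ by cubes of side $\ell_j$, and let $Z_j$ be the set of their centres. Starting from $E_1=\{0\}\subset\mathbb R$, define

$$Y_j=Z_j+E_j\subset\mathbb R^j,\qquad E_{j+1}=\{(y,|y|^2/\ell_{j+1}):y\in Y_j\}\subset\mathbb R^{j+1}.$$

By induction, $E_j$ lies within distance $\ell_j/T$ of the origin and $Y_j\subset K_j$. Let $\pi$ be uniform on $Y_d$. The number of points is

$$N=\prod_{j=1}^d(\theta\ell_{j+1}/\ell_j)^j\asymp T^{-d(d+1)/2}\,\xi^{-D}.$$

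Define $P_\omega$ as in Lemma 2, with $\phi_i$ the indicators of the points.

We apply Lemma 4 with $\gamma=2$ for $j=d,d-1,\dots,1$, each time to $P_\omega$ conditioned on a tile of the previous stage. Such a conditional measure is within a factor $e$ of uniform. At stage $d$, take $E=Y_d$, $y(x)=x$ and $\Lambda=C$.

At a stage $j<d$, the first $j+1$ coordinates map the current set bijectively onto a translate of $E_{j+1}$. After removing the translation, write them as $(y,u)$. On this set, for $z\in K_j$,

$$|y-z|^2=\ell_{j+1}u-2\langle y,z\rangle+|z|^2.$$

The right side is affine in $x$ with coefficients $O(\ell_{j+1})$. So we may take $\Lambda=C\ell_{j+1}$.

Thus $\Lambda\ell_j^{-2}\le C/\xi$ at every stage, and the last tiles are single points. Averaging over tiles and adding the $d$ stages gives

$$\int\Delta_x(P_\omega,\delta_x)\,\mathrm d\pi(x)\le C(T\varepsilon/\xi+1/n),$$

where $\delta_x$ is the point mass at $x$. Lemma 2 yields $\varepsilon(T/\xi+\sqrt{n/N})\ge c$. Therefore

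$$\mathfrak R_n(\mathcal P(\mathcal F))\ge c\,(\log n)^{-C}\,n^{-2/(D+2)}. \tag{12}$$

### C.3. Source conditions of arbitrary order

Now let the estimator have risk at most $\varepsilon^2$ on $\mathcal P_r(k)$. We add two auxiliary components that keep $\mathbf H$ well conditioned. Tilts distort them, but each can be restored while the other maintains the conditioning.

Let $\eta=1/\log n$, $I_0=[0,\eta]^d$ and $I_\pm=I_0\pm(\frac12,0,\dots,0)$. Let $G_\pm$ be uniform on $I_\pm$. By scaling,

$$\int h^2\,\mathrm dG_\pm\ge c\eta^4\|h\|^2\qquad\text{for all }h\in\mathcal H. \tag{13}$$

The polynomial $w_\pm(x)=-8(\log n)\,x_1(2x_1\pm1)$ is at most $-4\log n$ on $I_\pm$. On the other two cubes, its absolute value is at most $16$.

For a probability measure $P$ on $I_0$, put $\bar P=(P+G_++G_-)/3$. Let $P=e^fQ$ be probability measures on $I_0$ with $\|f\|\le1$. We join $\bar Q$ to $\bar P$ as follows, omitting normalizing constants.

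1. Tilt by $f$ to reach $P+e^fG_++e^fG_-$.
2. Tilt by $w_+$. Replace the component $e^{w_++f}G_+$ by $e^{w_+}G_+$. Tilt by $-w_+$ to reach $P+G_++e^fG_-$.
3. Do the same with $w_-$ and $G_-$ to reach $\bar P$.

Every measure on this path dominates $cQ$ and at least one of $cG_+$ and $cG_-$. By Eq. (13), a tilting step whose log-ratio has norm at most one has $\mathbf H\succeq c\eta^4I$. Such a step belongs to $\mathcal P_r(k)$ once that norm is at most $c\eta^{4r}$.

The five tilts have total norm $O(\log n)$, so they need $O(\eta^{-4r-1})$ steps. The two replacements fall under Lemma 1(ii) with $\delta=Cn^{-4}$. Thus

$$\Delta_Q(\bar P,\bar Q)\le C\big(\eta^{-4r-1}\varepsilon+n^{-3/2}\big). \tag{14}$$

Now take any pair in $\mathcal P(\mathcal F)$ and push it forward by $x\mapsto\eta x$ to a pair $(P,Q)$ on $I_0$. Its log-ratio $f$ is bounded on $I_0$ and has norm $O(\eta^{-2})$. Apply Eq. (14) to $O(\eta^{-2})$ consecutive pairs among the measures $Q^{uf}$, $0\le u\le1$. All of these are comparable to $Q$, so

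$$\Delta_Q(\bar P,\bar Q)\le C\big((\log n)^{4r+3}\varepsilon+1/n\big). \tag{15}$$

Finally, replace each rescaled sample point, independently with probability $\frac23$, by a draw from $(G_++G_-)/2$. This gives independent samples $\bar{\mathbf x}\sim\bar P^n$ and $\bar{\mathbf x}'\sim\bar Q^n$, and it only enlarges the seed. Hence

$$x\mapsto\frac{A(\bar{\mathbf x})(\eta x)}{A(\bar{\mathbf x}')(\eta x)}$$

is a two-step estimator for $\mathcal P(\mathcal F)$. Since $\mathrm d\bar P/\mathrm d\bar Q=\mathrm dP/\mathrm dQ$ on $I_0$, its risk is $\Delta_Q(\bar P,\bar Q)^2$. Comparing Eq. (15) with Eq. (12) proves the theorem. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** For $\gamma\le1$, apply Eq. (4) with cubes of side about $n^{-1/(2\gamma+d)}$.

Let $1<\gamma\le2$ and $\mathcal F=C^\gamma$. The functions $|x-z|^\gamma$, $z\in[0,1]^d$, are uniformly bounded in $\mathcal F$. Put

$$\theta=\frac{\gamma-1}{24(2\gamma+d)},\qquad\iota=\frac{(\gamma-1)\log2}{2\log(1/\theta)}\in(0,1).$$

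Choose a power of two $\ell\asymp n^{-1/(2\gamma+d+\iota)}$. Let $J$ be the largest integer with $\theta^{-J}\le\ell^{-(\gamma-1)/2}$. Then

$$2^J\asymp\ell^{-\iota},\qquad n^{6\theta}\le C\ell^{-(\gamma-1)/2}.$$

Tile $[0,1]^d$ by cubes of side $\ell$. At the centre of each, place a copy of the finite Cantor set

$$\Big\{\frac\ell{2T}\sum_{j=0}^{J-1}b_j\theta^j:\ b_j\in\{0,1\}\Big\}$$

along the first axis. Let $\pi$ be uniform on these $N\asymp\ell^{-d-\iota}$ points, and define $P_\omega$ as in Appendix C.2. Lemma 4 isolates the copies at average cost $C(T\ell^{-\gamma}\varepsilon+1/n)$.

Next we condition on the digits $b_j$ one at a time. Put $w=\ell\theta^j/(2T)$. Digit $j$ splits the current set into two halves of diameter at most $2\theta w$, separated by at least $w/2$. For either half $S$, let $g$ be the affine function of $x_1$ with slope $\pm6(\log n)/w$ that decreases towards the other half and has maximum zero on $S$.

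Lemma 3 applies with $\nu=\pi|_S$, $\kappa=2e$, and $\sigma\le12\theta\log n$ the oscillation of $g$ on $S$. The cost of this digit is at most

$$C\big(n^{6\theta}T^2\ell^{-1}\theta^{-j}\varepsilon+1/n\big).$$

Adding all costs gives $\int\Delta_x(P_\omega,\delta_x)\,\mathrm d\pi\le C(T^2\ell^{-\gamma}\varepsilon+J/n)$. Since $\sqrt{n/N}\asymp\ell^{-\gamma}$, Lemma 2 yields

$$\mathfrak R_n(\mathcal C_\gamma)\ge c\,(\log n)^{-4}\,n^{-2\gamma/(2\gamma+d+\iota)}.$$

For $\gamma>2$, keep $\mathcal F=C^\gamma$ and run the argument with exponent $2$. The resulting bound exceeds $n^{-4/(4+d)}$ by a power of $n$, and hence also exceeds $n^{-2\gamma/(2\gamma+d)}$.

**Part (b).** Use degree $\lceil\gamma\rceil-1$. Eq. (5) separates over cells. Rescale one cell to the unit cube without changing the values of the densities $p$ and $q$. Let $V$ be the polynomial space on this cube, with the $L^2$ norm.

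For a function $w$ with values in $[1/(e^2b),e^2b]$, put

$$\Phi_w(a)=\int(we^{-a}+a),\qquad a\in V.$$

The integrand is at least $|a|-C$, and $\Phi_w(0)\le e^2b$. By equivalence of norms on $V$, the unique minimizer $a_w$ satisfies $\|a_w\|_\infty\le M$ for some $M=M(b,d,\gamma)$. We use this $M$ in Eq. (5).

The functional $\Phi_w$ is uniformly strongly convex on $\mathcal B=\{a\in V:\|a\|_\infty\le M\}$. If $\widetilde a$ minimizes a smooth functional $\widetilde\Phi$ over $\mathcal B$, then

$$c\|\widetilde a-a_w\|^2\le(\Phi_w-\widetilde\Phi)(\widetilde a)-(\Phi_w-\widetilde\Phi)(a_w).$$

Consequently,

$$\|\widetilde a-a_w\|\le C\sup_{\mathcal B}\|\nabla(\widetilde\Phi-\Phi_w)\|. \tag{16}$$

*Bias.* Let $g\in V$ be a Taylor polynomial of $\log\beta$ on the cell, so that $|g-\log\beta|\le Ch^\gamma$. The identity $\Phi_{e^gq}(a+g)=\Phi_q(a)+\int g$ gives $a_{e^gq}=a_q+g$. Eq. (16) with $w=e^gq$ and $\widetilde\Phi=\Phi_p$ then gives

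$$\|a_p-a_q-\log\beta\|\le Ch^\gamma.$$

*Variance.* On the cell, $\widehat a$ minimizes

$$\widehat\Phi(a)=\frac1{nh^d}\sum_{x_i\in\text{cell}}e^{-a(x_i)}+\int a$$

over $\mathcal B$, and $\mathbb E\widehat\Phi=\Phi_p$. Every partial derivative of $\widehat\Phi-\Phi_p$ of fixed order in the coefficients of $a$ is centred, with variance at most $C/(nh^d)$ uniformly on $\mathcal B$. The Sobolev embedding on the finite-dimensional convex body $\mathcal B$ gives

$$\mathbb E\sup_{\mathcal B}\|\nabla(\widehat\Phi-\Phi_p)\|^2\le\frac C{nh^d}.$$

By Eq. (16), $\mathbb E\|\widehat a-a_p\|^2\le C/(nh^d)$. The same holds for the second sample.

Sum over cells, using $q\le b$. The risk is at most $C(h^{2\gamma}+1/(nh^d))$. Choose $h\asymp n^{-1/(2\gamma+d)}$. ∎

## Appendix E. Rates of Direct Estimators

These rates are known. We record the arguments to show that they hold uniformly over our classes. With $n$ fair coins, the two samples give $n$ independent labelled observations with class probability $\beta/(1+\beta)$.

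**Kernel classes.** Let $r\le\frac12$ and $f^*=\mathbf H^rv$. Let $\widehat{\mathcal R}$ be the empirical logistic risk and $\widehat{\mathbf H}$ its Hessian at $f^*$. Minimize $\widehat{\mathcal R}(f)+\frac\lambda2\|f\|^2$ over a fixed ball that contains all possible $f^*$, and let $u$ be the error. The second derivative of the loss is bounded below on this ball, so comparison with $f^*$ gives

$$c\langle u,(\widehat{\mathbf H}+\lambda)u\rangle\le-\langle\nabla\widehat{\mathcal R}(f^*)+\lambda f^*,u\rangle.$$

For $\lambda\ge C\log n/n$, the operator Bernstein inequality gives $\widehat{\mathbf H}+\lambda\succeq\frac12(\mathbf H+\lambda)$ with probability at least $1-1/n$ (Rudi et al., 2015). Also,

$$\mathbb E\|(\mathbf H+\lambda)^{-1/2}\nabla\widehat{\mathcal R}(f^*)\|^2=\frac{\mathrm{df}_\lambda}n,\qquad\lambda\|(\mathbf H+\lambda)^{-1/2}f^*\|\le\lambda^s.$$

Thus $\mathbb E\|u\|_{L^2(Q)}^2\le C\big(\lambda^{2s}+(\mathrm{df}_\lambda+1)/n\big)$. The choice $\lambda=n^{-\alpha/(2s\alpha+1)}$ gives Eq. (2).

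For the quadratic kernel, $\|f^*\|$ and $\mathrm{df}_\lambda$ are bounded for every $r$. The case $r=0$ with $\lambda=C\log n/n$ then gives $O(\log n/n)$.

**Hölder classes.** The class probabilities lie in a Hölder ball and are bounded away from $0$ and $1$. They have a sup-norm $\delta$-net of log-cardinality $O(\delta^{-d/\gamma})$. Least squares over this net has risk $O(\delta^2+\delta^{-d/\gamma}/n)$ for every input distribution (see Györfi et al., 2002). Optimizing $\delta$ gives $n^{-2\gamma/(2\gamma+d)}$.
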